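\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Non-Clairvoyant Scheduling with Predictions and Precedence Constraints:\\ Tight Trade-offs and a Jump at Three Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider preemptive scheduling to minimize the total weighted completion time. The jobs and their precedence constraints are known at time $0$, and the job sizes are unknown but predicted. For independent jobs on one machine, Benomar and Perchet showed that the best deterministic robustness at consistency $1+\eps$ is about $\eps^{-1/2}$, far below the $\Theta(1/\eps)$ of time sharing. We determine how much of this gain survives precedence constraints. For deterministic algorithms, the optimal robustness is $\eps^{-1/2}+O(1)$ on one machine and $\Theta(\eps^{-1/2})$ on two identical or related machines. On every fixed set of three or more identical or related machines, and on every fixed number $m\ge2$ of unrelated machines, it is
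\[
\Theta\Big(\frac1{\eps\log(1/\eps)}\Big)\qquad\text{as }\eps\to0 .
\]
The lower bound holds even for randomized algorithms, unit weights and series-parallel precedence constraints. The upper bound holds under arbitrary convex packing constraints on the processing rates, and it is additive: if running time is not restricted, every $\rho$-competitive algorithm can be made $(1+\eps)$-consistent with robustness $\rho+O(1/(\eps\log(1/\eps)))$, where the constant is absolute. Its proof combines an exchange argument with a result on committee elections.
\end{abstract}

\section{Introduction}

A non-clairvoyant scheduler learns the size of a job only when the job completes. For independent jobs on one machine, Round-Robin is within a factor $2$ of the optimal total completion time, and this factor is best possible~\cite{MPT94}. Many workloads, however, consist of tasks that wait for one another and run on several machines. Constant competitive ratios are known here as well: with arbitrary weights and precedence constraints, one can achieve $2$ on one machine and $3$ on any number of identical machines~\cite{GGKS19,JW24}.

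Predicted sizes offer a way around these factors~\cite{PSK18}. An algorithm is \emph{$c$-consistent} if its cost is at most $c\cdot\OPT$ when the predicted sizes are exact, and \emph{$R$-robust} if its cost is always at most $R\cdot\OPT$. The standard way to obtain both is \emph{time sharing}~\cite{PSK18,LM22}, which runs the predicted optimal schedule and a $\rho$-competitive algorithm side by side. At consistency $1+\eps$ it has robustness $\rho(1+1/\eps)$.

For independent jobs on one machine, time sharing is far from optimal. Benomar and Perchet~\cite{BP26} found the exact deterministic trade-off, whose robustness is $\eps^{-1/2}+\frac16+O(\sqrt\eps)$; see also~\cite{WZ20,LCL26}. They also raised the question of other scheduling models. Is the quadratic improvement a general feature of completion-time scheduling? If it is not, what can be guaranteed in general? With precedence constraints, we are not aware of any earlier trade-off better than that of time sharing, even on one machine.

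\subsection{Contributions}

We find the order of the optimal deterministic robustness, under precedence constraints, for identical, related and unrelated machines with a fixed number of machines (Table~\ref{tab}). Throughout, the jobs, the weights and the precedence constraints are known at time $0$, the prediction is the vector of sizes, $\eps\in(0,1]$, and
\[
\Lambda(\eps)=\frac1{\eps\ln(2/\eps)} .
\]
An \emph{environment} specifies the weights, the precedence constraints and a convex, downward closed set of feasible rate vectors (Section~\ref{sec:prelim}). Our first result applies to all environments.

\begin{theorem}[Upper bound]\label{thm:ub}
There is an absolute constant $C$ with the following property. If a class of environments has a $\rho$-competitive non-clairvoyant algorithm, then it has a $(1+\eps)$-consistent and $(\rho+C\Lambda(\eps))$-robust algorithm. The new algorithm is deterministic if the given one is.
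\end{theorem}

This saves a logarithmic factor over time sharing, and it replaces a product by a sum. For instance, along any sequence of classes with $\rho\to\infty$, consistency $1+o(1)$ is compatible with robustness $(1+o(1))\rho$. The theorem makes no claim about running time. On identical machines, Proposition~\ref{prop:eff} gives a version that starts from any schedule for the predicted sizes and needs no exact optimization.

The logarithm may look like a weakness of the proof, but it is the correct answer on very small systems. Machines are \emph{dedicated} if each job can run on only one of them, which is a special case of unrelated machines.

\begin{theorem}[Lower bound]\label{thm:lb}
Fix either $m\ge3$ related machines with arbitrary positive speeds, or two dedicated machines. Every $(1+\eps)$-consistent algorithm, deterministic or randomized, has robustness $\Omega(\Lambda(\eps))$, with a constant that depends only on the machines. This holds even for unit weights and series-parallel precedence constraints.
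\end{theorem}

Let $R^*(1+\eps)$ be the infimum of the robustness of deterministic $(1+\eps)$-consistent algorithms. The machine systems left out by Theorem~\ref{thm:lb} keep the square-root behavior, and so do in-forests, in which each job has at most one immediate successor.

\begin{theorem}[Square-root cases]\label{thm:sqrt}
The following hold for arbitrary weights.
\begin{enumerate}[label=(\alph*),nosep]
\item On one machine with arbitrary precedence constraints, $\eps^{-1/2}\le R^*(1+\eps)\le\eps^{-1/2}+2$.
\item On two related machines with arbitrary precedence constraints, $\frac12\eps^{-1/2}\le R^*(1+\eps)\le17\eps^{-1/2}+20$.
\item On $m$ related machines with in-forest precedence constraints, $R^*(1+\eps)=O(m\,\eps^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $m=1$ & $m=2$ & $m\ge3$\\\midrule
identical or related & $\eps^{-1/2}+O(1)$ & $\Theta(\eps^{-1/2})$ & $\Theta(\Lambda(\eps))$\\
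unrelated & $\eps^{-1/2}+O(1)$ & $\Theta(\Lambda(\eps))$ & $\Theta(\Lambda(\eps))$\\
\bottomrule
\end{tabular}
\caption{The robustness $R^*(1+\eps)$ with precedence constraints. The number $m$ of machines, and the speeds of related machines, are fixed. The entries $\Theta(\Lambda(\eps))$ also hold for randomized algorithms.}
\label{tab}
\end{table}

Theorems~\ref{thm:ub} and~\ref{thm:lb} also settle larger classes. Suppose that a class contains all instances on three identical machines, and let $\rho^*$ be its optimal deterministic competitive ratio without predictions. Then $R^*(1+\eps)=\Theta(\rho^*+\Lambda(\eps))$, with absolute constants.

\paragraph{Organization.} Section~\ref{sec:prelim} defines the model and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:overview} states the main lemmas and derives Theorem~\ref{thm:ub} from them. Section~\ref{sec:disc} lists open problems. The appendix contains the remaining proofs.

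\subsection{Technical overview}

\paragraph{Certificates.} We start from the invariant of~\cite{BP26}. The work done so far gives a lower bound on $\OPT$, namely the optimum of the \emph{frozen instance}, in which each job is exactly as long as the work it has received. A robust algorithm must keep its cost within a factor $R$ of this bound. We separate two questions. How cheaply can a lower bound be obtained? And how good is the lower bound that an optimal schedule obtains by itself?

\paragraph{Obtaining a lower bound by an election.} We need a short partial schedule whose progress cannot be matched, for most of the weight, by a much shorter one. We let the jobs vote over partial schedules. A small committee of candidates that no single candidate beats by a large majority always exists~\cite{JMW20}, and running its members one after another gives what we need. This step uses the predicted sizes in place of the competitive algorithm, which is why $\rho$ enters additively.

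\paragraph{Optimal schedules certify themselves.} Suppose that an optimal schedule has a cheap frozen instance at time $t$. Then most of its early work serves jobs of little weight. We can postpone that work and let those jobs catch up at a later time $T$. On two related machines, catching up takes time $O(t)$, and this leads to the square root. In general it takes time at most $T$. Since postponing must not be profitable for any $T$, the schedule pays a substantial cost at each of many time scales, and this leads to the logarithm.

\paragraph{A matching lower bound.} On three machines, a heavy and a light pipeline can be interlocked so that no capacity is wasted. If the light pipeline falls behind, capacity is wasted in proportion to its lag, so the lag grows geometrically. This forces a near-optimal schedule to begin with light jobs, although they certify almost nothing.

\subsection{Related work}

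\paragraph{Scheduling with predictions.} Wei and Zhang~\cite{WZ20} proved the first $\Omega(\eps^{-1/2})$ bound on one machine. They also introduced the pattern that our algorithm follows: hedge first, then trust the prediction, and fall back at the first error. The same pattern appears in~\cite{LCL26} and in the randomized algorithm of~\cite{BP26}. Tu, Liu and Shen~\cite{TLS26} obtain robustness $2\eps^{-1/2}$ for independent weighted jobs on one machine. Theorem~\ref{thm:sqrt}(a) allows precedence constraints and has the optimal leading constant. Lassota et al.~\cite{LLMS23} study predictions when the precedence graph itself is revealed online, and use time sharing for robustness.

\paragraph{Scheduling without predictions.} We use the algorithms of J\"ager and Warode~\cite{JW24}, which improve on~\cite{GGKS19}. Describing the machines by a convex set of rates follows Im, Kulkarni and Munagala~\cite{IKM18}. Two machines are also a special case in offline preemptive scheduling with precedence constraints~\cite{MC69}.

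\paragraph{Committees.} Lemma~\ref{lem:election} is a weak form of results of Jiang, Munagala and Wang~\cite{JMW20} and Charikar et al.~\cite{CLRVW25}. For completeness we include a proof along their lines, by sampling from a maximal lottery~\cite{Fis84}. We apply it in rounds of geometrically growing length, as is usual for latency problems~\cite{BCC94}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.} An environment consists of $n$ jobs with weights $w_j>0$, a partial order $\prec$, and a rate set $P\subseteq\mathbb R_{\ge0}^n$. The set $P$ is compact, convex and downward closed, and contains a positive vector. A schedule for sizes $q\in\mathbb R^n_{\ge0}$ chooses measurable rates in $P$, and $e_j(t)$ is the work that job $j$ has received by time $t$. A job is \emph{available} once all its predecessors are complete, and only available unfinished jobs may be processed. The completion time $C_j$ is the first time at which $j$ is available and $e_j=q_j$. The cost is $\sum_jw_jC_j$, and $\Phi(q)$ is the minimum cost. We write $w(\cdot)$ for the weight of a set of jobs.

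The algorithm knows the environment and a prediction $y$ of the true sizes $p$, and $\OPT=\Phi(p)$. Both $p$ and $y$ are positive; zero sizes occur only in frozen and residual instances. Randomized algorithms are evaluated by their expected cost against an oblivious adversary.

\paragraph{Machines.} On $m$ \emph{unrelated} machines, machine $i$ processes job $j$ at speed $s_{ij}\ge0$. An \emph{assignment} matches some of the jobs to distinct machines, and $P$ is the convex hull of the rate vectors of assignments. The machines are \emph{related} if $s_{ij}=s_i$, and \emph{identical} if all speeds are equal.

\paragraph{The cost paid so far.} Let $N(t)$ be the weight of the jobs unfinished at time $t$, and let
\[
F(t)=\int_0^tN(u)\,du=\sum_jw_j\min(C_j,t).
\]
The frozen instance at time $t$ has sizes $e(t)$. We call a schedule \emph{$K$-certified} if it satisfies the invariant of~\cite{BP26}, that is, $F(t)\le K\,\Phi(e(t))$ for all $t$.

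\paragraph{Results we use.} We rely on two earlier theorems.
\begin{description}[nosep]
\item[(JW)] With arbitrary weights and precedence constraints, there are deterministic polynomial-time non-clairvoyant algorithms that are $2$-competitive on one machine and $3$-competitive on identical machines~\cite[Theorems~3.1 and~4.1]{JW24}.
\item[(BP)] Consider independent unit-weight jobs on one machine, and let $R>2$. For every deterministic $R$-robust algorithm, the ratio on $n$ correctly predicted unit jobs has lower limit at least $c(R)$ as $n\to\infty$. Here $c(R)\ge1+R^{-2}$, and $c(R)\to2$ as $R\to2$~\cite[Theorem~1.2, its proof, and the proof of Theorem~1.3]{BP26}.
\end{description}
By (JW), $m$ unrelated machines admit a deterministic $2m$-competitive algorithm: process one job at a time, each on its fastest machine, using the one-machine algorithm. Indeed, the jobs that an optimal schedule completes by time $t$ need total time at most $mt$ on their fastest machines.

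\section{Certify, then Commit}\label{sec:algo}

A \emph{plan} is a schedule for the predicted sizes. To \emph{replay} a schedule means to follow it while leaving out the work that has already been done. A \emph{mismatch} occurs when a job completes before it has received $y_j$, or receives $y_j$ without completing.

\paragraph{The algorithm.} Let $V=\Phi(y)$. Let $Y$ be an optimal plan and $Z$ a $\kappa$-certified plan.
\begin{enumerate}[nosep]
\item \emph{Certify.} Follow $Z$ until the cost paid is $\eps V$.
\item \emph{Commit.} Replay $Y$ from its beginning.
\item \emph{Fall back.} At the first mismatch, if any, replay the $\rho$-competitive algorithm from its beginning.
\end{enumerate}
Steps 1 and 2 together form a plan of cost at most $(1+\eps)V$. The next lemma adapts an argument of~\cite{BP26}. With $\mu=1$, it reduces the analysis to certifying this plan. With $\mu>1$, it shows that the algorithm can be made to tolerate inexact predictions.

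\begin{lemma}[Plans and algorithms]\label{lem:reduce}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Every run of a deterministic $\rho$-competitive algorithm is $\rho$-certified.
\item Suppose that there is a $\rho$-competitive algorithm, and that every $y$ has a $K$-certified plan of cost at most $(1+\eps)\Phi(y)$. Then for each $\mu\ge1$ there is a $(\mu^2K+\rho)$-robust algorithm whose cost is at most $\mu^2(1+\eps)\OPT$ whenever $y/\mu\le p\le\mu y$.
\end{enumerate}
\end{lemma}

\section{Overview of the analysis}\label{sec:overview}

\subsection{Two sources of lower bounds}

Lemma~\ref{lem:reduce}(a) allows $\kappa=\rho$ when the competitive algorithm is deterministic. A plan may depend on $y$, however, and this makes an absolute constant possible.

\begin{lemma}[Certified plans]\label{lem:cert}
In every environment, every $y$ has a $2000$-certified plan.
\end{lemma}

\begin{lemma}[Prefixes of optimal schedules]\label{lem:prefix}
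Consider an optimal schedule, of cost $V$, which on machines is a finite sequence of assignments. Let $t>0$, $F=F(t)$ and $\varphi=\Phi(e(t))$.
\begin{enumerate}[label=(\alph*),nosep]
\item In every environment, $\varphi>0$ and $F\ln\frac{F}{40\varphi}\le8V$.
\item On $m$ related machines, if $m=2$ or the order is an in-forest, then $F\le6m\varphi+6\sqrt{m\varphi V}$.
\end{enumerate}
\end{lemma}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
During Step 1 the plan is $\kappa$-certified. Consider a time in Step 2 at which $Y$ has been replayed for a duration $t>0$. Let $\Psi$ be the optimum of the plan's frozen instance at that time, and let $F_Y$ and $e_Y$ refer to $Y$ alone. The plan has paid at most $\eps V+F_Y(t)$. Since $\Phi$ is monotone,
\begin{equation}\label{eq:two}
\Psi\ge\eps V/\kappa\qquad\text{and}\qquad\Psi\ge\Phi(e_Y(t)).
\end{equation}
So the cost paid is at most $(\kappa+z)\Psi$, where $z=F_Y(t)/\Psi$. By Lemma~\ref{lem:prefix}(a) and \eqref{eq:two},
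\[
z\ln\frac z{40}\le\frac{8V}{\Psi}\le\frac{8\kappa}\eps .
\]
With $\kappa=2000$ this gives $\kappa+z=O(\Lambda(\eps))$, and Lemma~\ref{lem:reduce}(b) completes the proof.
\end{proof}

In the cases of Lemma~\ref{lem:prefix}(b), take $\kappa=\rho=2m$. Then \eqref{eq:two} gives $z\le6m+6\sqrt{m\kappa/\eps}$, so the robustness is at most $10m+6m\sqrt{2/\eps}$. This proves Theorem~\ref{thm:sqrt}(c) and the upper bound in Theorem~\ref{thm:sqrt}(b). On one machine the two bounds in \eqref{eq:two} can be added, and half of the cost of Step 1 is recovered later. This gives the sharp constant (Appendix~\ref{app:small}).

\subsection{The lower bound}

The instance has $L=\Theta(\log R)$ rounds. Durations grow and weights shrink by the same factor in each round, so $\OPT=\Theta(L)$. The optimal schedule spends its first unit of time on jobs whose successors weigh only $\Theta(1/R)$. To be robust, an algorithm must give work $\Omega(1/R)$ to the heavy pipeline before these jobs finish, with constant probability. Lemma~\ref{lem:rigid} shows that diverting work $\tau$ in this way costs $\Omega(\tau)$, whatever the schedule does afterwards. Hence $\eps=\Omega(1/(R\log R))$.

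\section{Discussion}\label{sec:disc}

With precedence constraints, the advantage over time sharing is quadratic on two identical machines and logarithmic on three. Several questions remain.

\paragraph{Constants and randomization.} Our lower bound weakens as $m$ grows, whereas the upper bound on identical machines does not depend on $m$. We do not know the true dependence. The lower bounds of Theorem~\ref{thm:sqrt} concern deterministic algorithms only.

\paragraph{Computation and smoothness.} The proof of Lemma~\ref{lem:cert} solves a game of exponential size, and it would be useful to know in which environments an efficient construction exists. The tolerance $\mu$ in Lemma~\ref{lem:reduce} is chosen in advance; we do not prove a guarantee that adapts to an unknown error.

\appendix
\part*{Appendix: complete proofs}

\section{Preliminaries}

\paragraph{The function $\Phi$.} Averaging the rates between consecutive completion times keeps a schedule feasible and delays no job. By compactness, for each order of completion, the minimum defining $\Phi$ is therefore attained. On machines, each average can be split into assignments, so some optimal schedule is a finite sequence of assignments.

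The function $\Phi$ is monotone, by leaving out work, and positively homogeneous, by rescaling time. Moreover $\Phi(q+\delta\one)\to\Phi(q)$ as $\delta\downarrow0$: at each completion, in an order compatible with $\prec$, insert an interval of length $O(\delta)$ that finishes the job.

\paragraph{States.} Fix $y$. A \emph{state} is a vector $0\le e\le y$ such that $e_j>0$ implies $e_i=y_i$ for all $i\prec j$. It is \emph{reachable in time $u$} if some partial schedule leads to it from $0$ within time $u$. Three facts follow directly from the definitions and the downward closure of $P$.
\begin{enumerate}[label=(S\arabic*),nosep]
\item If $a$ is reachable in time $u$, then replaying leads from any state $e$ to the coordinatewise maximum $\max(e,a)$ in time $u$.
\item If $a$ is reachable in time $u$, then so is every state $a'\le a$.
\item If $e$ is a state, then every schedule for the sizes $e$ is a feasible partial schedule for $y$. When it completes job $j$, every job $i\preceq j$ has received $e_i$.
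\end{enumerate}
For (S3), note that such a schedule processes only jobs $j$ with $e_j>0$, and the predecessors of these jobs have the same size in $e$ and in $y$.

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
(a) Fix a time $t$. Keep the sizes of the completed jobs, and give every other job the size $e_j(t)+\delta$. The run is unchanged until time $t$, so $F(t)\le\rho\,\Phi(e(t)+\delta\one)$. Let $\delta\downarrow0$.

(b) Follow the plan for $\mu y$, leaving out work on jobs that have completed. Let $F$ and $e$ refer to this plan. Abort at the first time $t$ at which a job completes with $p_j<y_j/\mu$, or has received $\mu y_j$ without completing. Set $t=\infty$ if this never happens.

Before time $t$, every job that is complete in the plan is really complete. So the execution is feasible and pays at most $F(t)$. A job completed before $t$ has $p_j\ge y_j/\mu$, and every other job has $p_j\ge e_j(t)$. Hence $e(t)\le\mu^2p$ and $F(t)\le\mu^2K\,\OPT$.

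After time $t$, replay the $\rho$-competitive algorithm on the true instance. This is possible because the size of each job is either known or larger than the work it has received. The replay adds at most $\rho\,\OPT$ to the expected cost. Finally, if $y/\mu\le p\le\mu y$, we never abort, and the cost is at most $(1+\eps)\Phi(\mu y)\le\mu^2(1+\eps)\OPT$.
\end{proof}

\section{Certified plans}

\begin{lemma}[Committees; cf.~\cite{JMW20,CLRVW25}]\label{lem:election}
Consider voters of total weight $W$, where voter $j$ has a real utility function $f_j$ on a finite set of candidates. There are candidates $a^1,\dots,a^9$ such that, for every candidate $b$, the voters with $f_j(b)>\max_kf_j(a^k)$ weigh at most $\frac34W$.
\end{lemma}
\begin{proof}
Consider the zero-sum game in which $a$ earns $w(\{j:f_j(a)>f_j(b)\})-w(\{j:f_j(a)<f_j(b)\})$ against $b$. It is symmetric, so its value is $0$. Hence there is a random candidate $a$ with
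\[
\sum_jw_j\Pr[f_j(a)<f_j(b)]\le W/2\qquad\text{for every }b .
\]
Let $\theta_j$ be the smallest number with $\Pr[f_j(a)\le\theta_j]\ge\frac34$. For every $b$, the voters with $f_j(b)>\theta_j$ then weigh at most $\frac23W$. Also $\Pr[f_j(a)<\theta_j]\le\frac34$. So for some outcome of nine independent draws, the voters with $\max_kf_j(a^k)<\theta_j$ weigh at most $(\frac34)^9W\le\frac1{12}W$. Every voter counted in the lemma belongs to one of these two sets.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
For every set $A$ of jobs and every $u>0$, there is a state $a$, reachable in time $9u$, with the following property. For every state $e\ge a$ and every schedule for the sizes $e$, with completion times $D_j$,
\[
w\big(\{j\in A:\ a_j<y_j,\ D_j\le u/2\}\big)\le\tfrac34\,w(A).
\]
\end{lemma}
\begin{proof}
Choose an integer $M$ so large that $y/M\in\frac u2P$. The candidates are the states reachable in time $u$ whose $j$-th coordinate is a multiple of $y_j/M$ for all $j$. The voters are the jobs of $A$, with utilities $f_j(b)=\sum_{i\preceq j}b_i$. Let $a$ be the coordinatewise maximum of the nine candidates of Lemma~\ref{lem:election}. By (S1), it is reachable in time $9u$.

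Let $B$ be the set in the statement. Let $a'$ agree with $a$ on $B$ and on the predecessors of its jobs, and be $0$ elsewhere. By (S3) and (S2), the state $a'$ is reachable in time $u/2$. From $a'$, give work $y_i/M$ to every available unfinished job $i$. This takes time at most $u/2$, so the resulting state $b$ is a candidate.

Each $j\in B$ is unfinished in $a'$, so some $i\preceq j$ is available and unfinished in $a'$. Therefore
\[
f_j(b)>f_j(a')=f_j(a)\ge\max_kf_j(a^k),
\]
and Lemma~\ref{lem:election} bounds $w(B)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Choose $u_0>0$ so small that no job can complete within time $9u_0$, and let $u_r=(7/6)^ru_0$. Round $r=0,1,\dots$ lasts $9u_r$. Let $A_r$ be the set of jobs unfinished at its start, and let $W_r=w(A_r)$. In round $r$, apply Lemma~\ref{lem:round} to $A_r$ and $u_r$, and move from the current state $e$ to $\max(e,a)$. In round $0$ use the constant rates $a/(9u_0)$. They are feasible because $P$ is convex and no job completes in this round.

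Let $e$ be any state that dominates the state at the end of round $r$. If $D_j$ are the completion times of a schedule for $e$, then Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:rec}
W_{r+1}\le\tfrac34W_r+w(\{j:D_j>u_r/2\}).
\end{equation}
For $e=y$ the last term vanishes for large $r$. So $W_r\to0$, and the plan ends after finitely many rounds.

Let $t$ lie in round $k\ge1$, and apply \eqref{eq:rec} for all $r<k$ to an optimal schedule for $e(t)$, of cost $\varphi$. Since $W_1=W_0$, the jobs with $D_j>u_0/2$ weigh at least $W_0/4$, so $u_0W_0\le8\varphi$. Also $\sum_{r:\,u_r<2D_j}u_r\le14D_j$. Hence $X=\sum_{r\le k}u_rW_r$ satisfies
\[
X\le8\varphi+\tfrac76\cdot\tfrac34X+\tfrac76\cdot14\varphi ,
\]
and $F(t)\le9X\le1752\,\varphi$. During round $0$, the ratio $F(t)/\Phi(e(t))$ is constant by homogeneity. At the end of that round it equals $9u_0W_0/\varphi\le72$.
\end{proof}

\section{Prefixes of optimal schedules}

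Let $Y$ be any schedule for $y$, with cost $V$, and let $C_j$, $e$ and $N$ refer to $Y$. Fix $t>0$ and put $F=F(t)$. Let $S$ be a schedule for the sizes $e(t)$, with completion times $D_j$ and cost $\psi$.

Call a job \emph{early} if $D_j\le t/2$, and \emph{late} otherwise. Predecessors of early jobs are early, and the late jobs weigh at most $2\psi/t$. By (S3), running $S$ during $[0,t/2]$ is feasible for $y$ and gives each early job $j$ the work $e_j(t)$.

For $T\ge t$, a \emph{catch-up with overhead $\Delta\ge0$} is a continuation from time $t/2$ with two properties:
\begin{itemize}[nosep]
\item it completes each early job with $t<C_j\le T$ by time $C_j-t/2$;
\item it reaches the state $e(T)$ by time $T-t/2+\Delta$.
\end{itemize}
When we construct a catch-up, we disregard the work that $S$ gave to late jobs, and leave it out when it comes up again.

\begin{lemma}[Exchange]\label{lem:exchange}
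A catch-up with overhead $\Delta$ yields a schedule for $y$ of cost at most
\begin{equation}\label{eq:exchange}
V-\frac F2+\psi+\frac{2\psi}t(T+\Delta)+\Delta\,N(T).
\end{equation}
\end{lemma}
\begin{proof}
After the catch-up, follow $Y$ from its time $T$. Put $\bar C_j=C_j-\frac12\min(C_j,t)\ge0$, so that $\sum_jw_j\bar C_j=V-F/2$. There are four kinds of jobs.
\begin{itemize}[nosep]
\item An early job with $C_j\le t$ completes by $D_j\le\bar C_j+D_j$.
\item An early job with $t<C_j\le T$ completes by $\bar C_j$.
\item A late job with $C_j\le T$ completes by $T+\Delta\le\bar C_j+T+\Delta$.
\item A job with $C_j>T$ completes by $\bar C_j+\Delta$.
\end{itemize}
Summing with the weights gives \eqref{eq:exchange}.
\end{proof}

\subsection{General environments}

\begin{lemma}[Improvement]\label{lem:improve}
If $\psi=0$ or $F\ln\frac F{40\psi}\ge8V$, then splicing pieces of $S$ and $Y$ gives a schedule of cost at most $V-F/4$.
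\end{lemma}
\begin{proof}
A catch-up with overhead $T$ always exists: process the early jobs as $Y$ does during $[t,T]$, and then replay the part $[0,T]$ of $Y$. With $\Delta=T\ge t$, the bound \eqref{eq:exchange} is at most
\[
V-F/2+5\psi T/t+T\,N(T).
\]
If $\psi=0$, take $T$ with $N(T)=0$. Otherwise let $T_1=tF/(40\psi)>t$. Some $T\in[t,T_1]$ has $T\,N(T)\le F/8$, since otherwise $V\ge\int_t^{T_1}N>\frac F8\ln(T_1/t)\ge V$. This $T$ also satisfies $5\psi T/t\le F/8$.
\end{proof}

Taking $Y$ and $S$ optimal proves Lemma~\ref{lem:prefix}(a). The lemma can also be used as a local search step.

\begin{proposition}[Without exact optimization]\label{prop:eff}
On identical machines, let $Y_0$ be any schedule for $y$. With $O(\log(2/\eps))$ runs of the algorithm (JW) and as many splicing steps, one obtains an $O(\Lambda(\eps))$-certified plan that costs at most $1+\eps$ times as much as $Y_0$.
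\end{proposition}
\begin{proof}
Let $Z$ be the run of (JW) on $y$, and let $Y$ be the cheaper of $Y_0$ and $Z$. Let $V$ always denote the cost of the current $Y$, and put $\alpha=16/\ln(2/\eps)$.

If $\alpha<1$, repeat the following step. Find $t$ with $F(t)=\alpha V$, and let $S$ be the run of (JW) on $e(t)$. If $\psi\le\sqrt{\eps/2}\cdot\alpha V/40$, replace $Y$ by the schedule of Lemma~\ref{lem:improve}. Otherwise stop. Each replacement multiplies $V$ by at most $1-\alpha/4$, and initially $V\le3\Phi(y)$, so there are $O(1/\alpha)$ replacements. The time $T$ in the splice can be taken to be $t$ or a completion time.

Now use $Z$ and the final $Y$ in Steps 1 and 2 of the algorithm; if $Z$ ends during Step 1, the plan is $Z$ itself. The bounds \eqref{eq:two} hold with $\kappa=3$. As long as $F_Y\le\alpha V$, we have $F_Y\le(3\alpha/\eps)\Psi=48\Lambda(\eps)\Psi$. Afterwards, the stopping rule gives $\Psi\ge\psi/3\ge\sqrt{\eps/2}\cdot\alpha V/120$. So $F_Y/\Psi\le V/\Psi=O(\eps^{-1/2}\ln(2/\eps))=O(\Lambda(\eps))$.
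\end{proof}

\subsection{Two machines, and in-forests}

\begin{lemma}[Fast catch-up]\label{lem:fast}
Let $Y$ be a finite sequence of assignments on $m$ related machines. If $m=2$ or the order is an in-forest, then every $T\ge t$ has a catch-up with overhead $mt$.
\end{lemma}
\begin{proof}
Scale the speeds so that the largest is $1$. The late jobs then receive total work at most $mt$ from $Y$ by time $t$.

\emph{In-forests.} Go through the times $u\in[t,T]$ at unit speed, and process the early jobs as $Y$ does at time $u$. When $Y$ runs a late job $j$, use the same machine for a minimal unfinished job $i\preceq j$. Our state remains at most $e(u)$. Indeed, either $i\prec j$ and $e_i(u)=y_i$, or $i=j$ and both schedules process it at the same speed. In particular $j$ is unfinished in our schedule, so $i$ exists. It is available, and it is late because the early predecessors of $j$ are complete.

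In an in-forest, incomparable jobs have no common predecessor, so different machines receive different jobs. Thus we do as much late work as $Y$, and the deficit stays at most $mt$. At the end, clear the deficit on the fastest machine, in an order compatible with $\prec$.

\emph{Two machines.} Call a moment of $[t,T]$ \emph{double} if $Y$ runs two late jobs, and \emph{ordinary} otherwise. We arrange the late work in a queue. It begins with the work $e_j(t)$ of the late jobs, job by job in an order compatible with $\prec$, padded with dummy work to a total of exactly $2t$. It continues with the late work of $Y$ during $[t,T]$, in chronological order. Each piece of the queue is either \emph{single} work, involving one job, or an interval of double moments.

Keep a pointer $u$, initially $t$, and proceed as follows.
\begin{itemize}[nosep]
\item If the head of the queue is a double interval, execute it as $Y$ does, and keep $u$ fixed.
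\item Otherwise move $u$ at unit speed through the ordinary moments, jumping over double ones. Process the early jobs as $Y$ does at time $u$. If $Y$ gives a machine to a late job at time $u$, use that machine for the head of the queue.
\end{itemize}
The single work executed so far equals the late work of $Y$ in the ordinary moments of $[t,u]$. So exactly $2t$ units of single work from before time $u$, counting the padding, are still in the queue. In particular, the head of the queue comes from before time $u$.

This implies feasibility. The late predecessors of a job at the head appeared earlier in the queue. Its early predecessors are complete in $Y$ at time $u$, and we have given each early job $j$ the work $e_j(u)$. Early jobs have only early predecessors.

It also implies the timing. All double intervals executed so far lie in $[t,u]$, so the time used since $t/2$ is at most $u-t$, and the early jobs complete on time. When $u$ reaches $T$, empty the queue, doing the remaining $2t$ units of single work on the faster machine. The whole continuation lasts $(T-t)+2t$.
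\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}(b)]
Take $S$ optimal, so that $0<\psi=\varphi\le V$. Since $Y$ is optimal, \eqref{eq:exchange} is at least $V$. With $\Delta=mt$ and $N(T)\le V/T$, this gives
\[
F/2\le3m\varphi+2\varphi T/t+mtV/T .
\]
Choose $T=t\sqrt{mV/\varphi}\ge t$.
\end{proof}

\section{The lower bound}

\subsection{Two interlocked pipelines}

Scale the speeds so that $s_1\ge\dots\ge s_m$ and $\sum_is_i=1$. For two dedicated machines, take $s_1=s_2=\frac12$. Put
\[
s=s_m,\qquad b=1+s^2/3,\qquad\ell_r=3b^r/s ,
\]
and fix an integer $L\ge2$.

A \emph{pipeline} is a sequence of sets of jobs, called \emph{stages}, in which every job of a stage precedes every job of the next stage. The instance consists of two pipelines:
\[
\text{heavy: }H_0,H_1',H_1,\dots,H_L',H_L;\qquad\text{light: }G,K_0,K_1',K_1,\dots,K_L',K_L .
\]
We define the stages through a \emph{reference schedule}, which runs the phases of the following table in order, with $r=1,\dots,L$. A stage has one job for each listed machine. The size of that job is the speed of the machine times the duration of the phase.
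\begin{center}
\begin{tabular}{llll}
\toprule
phase & duration & heavy stage & light stage\\\midrule
start & $1$ & none & $G$ on $1,\dots,m$\\
round $0$ & $1$ & $H_0$ on $2,\dots,m$ & $K_0$ on $1$\\
round $r$, first half & $\ell_r$ & $H_r'$ on $1$ & $K_r'$ on $2,\dots,m$\\
round $r$, second half & $\ell_r$ & $H_r$ on $1,\dots,m-1$ & $K_r$ on $m$\\
\bottomrule
\end{tabular}
\end{center}
For dedicated machines, change the last row to $H_r$ on machine $2$ and $K_r$ on machine $1$, and allow each job only on its listed machine. Let $T_r$ be the time at which the reference schedule ends round $r$. We use only the following properties.
\begin{enumerate}[label=(P\arabic*),nosep]
\item The total rate is at most $1$. The stages up to round $r$ contain total work $T_r$.
\item No schedule executes $K_0$ in time less than $1$, or $H_r'$ or $H_r$ in time less than $\ell_r$, for $r\ge1$.
\item While the pipelines are in the stages $H_r'$ and $K_{r-1}$, the total rate is at most $1-s$.
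\item The single job $K_{r-1}$ has size at least $s\,b^{r-1}$, and the stage $K_r'$ contains work at least $3b^r$.
\end{enumerate}
On related machines, (P2) and (P3) hold because $k$ jobs receive total rate at most $s_1+\dots+s_k$. Property (P3) is where $m\ge3$ is needed. On dedicated machines, (P2) is immediate, and the two jobs in (P3) need the same machine.

For an arbitrary schedule, let $h_r$ be the completion time of $H_r$, and let $C_{\max}$ be the makespan. Define
\begin{equation}\label{eq:J}
J=\sum_{r=1}^{L-1}(b^{1-r}-b^{-r})\,h_r+b^{1-L}\,C_{\max}.
\end{equation}
The coefficients sum to $1$. Let $J_0$ be the value of $J$ in the reference schedule. Since $T_r=O(b^r)$, we have $J_0=O(L)$. Here and below, the constants may depend on $s$.

\begin{lemma}[Early work on the heavy pipeline is costly]\label{lem:rigid}
If a schedule gives total work $\tau$ to $H_0$ before $G$ completes, then $J\ge J_0+s^3\tau/6$.
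\end{lemma}
\begin{proof}
Let $x_r=h_r-T_r$ and $\delta_r=x_r-x_{r-1}$. By (P2), $\delta_r\ge0$. Let the \emph{lag} $g_r$ be the total size of the light stages up to $K_r$, minus the light work done by time $h_r$. Let $I(t)$ be $t$ minus the total work done by time $t$. By (P1), $I$ is non-negative and non-decreasing, and
\begin{equation}\label{eq:idle}
I(h_r)=x_r+g_r .
\end{equation}
Put $g_r^+=\max(g_r,0)$ and $\gamma_r=\min(g_r^+/b^r,\,3)$.

\textbf{Step 1: the lag grows unless the heavy pipeline waits.} We claim that for $1\le r\le L$,
\begin{equation}\label{eq:lag}
\gamma_r\ge\gamma_{r-1}-\delta_r/b^r .
\end{equation}
We may assume that $\gamma=\gamma_{r-1}$ is positive. By (P4), at time $h_{r-1}$ the job $K_{r-1}$ has remaining work at least
\[
\min(g_{r-1},\,s\,b^{r-1})\ge\tfrac s3\,\gamma\,b^{r-1}.
\]
Let $h'$ be the completion time of $H_r'$.

Suppose first that $K_{r-1}$ completes by time $h'$. Then it is processed for a duration at least $\frac s3\gamma b^{r-1}$ while the heavy pipeline is in the stage $H_r'$. By (P3), $I(h_r)-I(h_{r-1})\ge\frac{s^2}3\gamma b^{r-1}$. With \eqref{eq:idle} and $g_{r-1}\ge\gamma b^{r-1}$, this gives $g_r\ge\gamma b^r-\delta_r$.

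Otherwise $K_r'$ is untouched at time $h'$. By (P4), the work done by then is at most $T_{r-1}+\ell_r-3b^r$, whereas $h'\ge h_{r-1}+\ell_r$ by (P2). So $I(h_r)\ge I(h')\ge x_{r-1}+3b^r$, and \eqref{eq:idle} gives $g_r\ge3b^r-\delta_r$. In both cases \eqref{eq:lag} follows.

\textbf{Step 2: summing over the rounds.} By (P1), $C_{\max}\ge h_L+g_L^+$. Substitute $x_r=x_0+\delta_1+\dots+\delta_r$ in \eqref{eq:J}, and then sum \eqref{eq:lag} over $r$:
\[
J-J_0\ \ge\ x_0+\sum_{r=1}^Lb^{1-r}\delta_r+b^{1-L}g_L^+\ \ge\ x_0+b\,\gamma_0 .
\]

\textbf{Step 3: round $0$.} We have $\tau\le1$ and $x_0=h_0-2\ge-2$. If $g_0\ge3$, then $J-J_0\ge1$. If $x_0\ge\tau/2$, then $J-J_0\ge\tau/2$.

In the remaining case, $g_0<3$ and $h_0<2+\tau/2$. The stage $G$ completes no earlier than $1+\tau$, so by time $h_0$ the job $K_0$ has run for at most $1-\tau/2$. Hence $g_0\ge s\tau/2$ and $\gamma_0=g_0$. By \eqref{eq:idle}, $x_0+g_0\ge0$. Therefore $J-J_0\ge(b-1)g_0\ge s^3\tau/6$.
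\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Consider a randomized algorithm that is $(1+\eps)$-consistent and $R$-robust, where $R\ge1$. Choose the smallest $L$ such that $\eta=b^{1-L}$ is at most $s/(6R)$. Then $L=O(\ln(2R))$ and $\eta=\Omega(1/R)$.

\textbf{Step 1: unit weights.} Let $M$ be a large integer. For $1\le r<L$, insert a chain of $\lceil M(b^{1-r}-b^{-r})\rceil$ jobs into the heavy pipeline, directly after $H_r$. After both pipelines, add a chain of $\lceil M\eta\rceil$ jobs. The new jobs have size $M^{-2}$ and, in the dedicated case, run on machine $1$. All jobs have weight $1$. The order is series-parallel. Let $y$ be the resulting vector of sizes.

If we ignore the work on the new jobs, any schedule becomes a schedule of the two pipelines, and its cost is at least $MJ$. The new jobs contain total work $O(1/M)$. Pausing the reference schedule to run them shows that $\Phi(y)\le M(J_0+o(1))$. Here and below, $o(1)$ refers to $M\to\infty$ with $L$ fixed.

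\textbf{Step 2: robustness forces early work.} Define true sizes $p$ as follows. The jobs of $G$ keep their sizes, each job of $H_0$ has size $\eta$, and every other job has size $M^{-2}$. Running the heavy pipeline first and the light one afterwards gives
\[
\Phi(p)\le M\big(\eta/s+\eta+o(1)\big)\le M\Big(\frac1{3R}+o(1)\Big).
\]
Let $\tau$ be as in Lemma~\ref{lem:rigid}, for the run with true sizes $y$ and prediction $y$. Fix random bits for which $\tau<\eta$. Until $G$ completes, no job of $H_0$ reaches its size in $p$, or its size in $y$, which is at least $s>\eta$. So the run with true sizes $p$ and prediction $y$ is identical until then. In that run $H_0$ is unfinished at time $1$, and the cost is at least $M$. Robustness gives
\[
\Pr[\tau<\eta]\le R\,\Phi(p)/M\le\tfrac13+o(1)\le\tfrac12
\]
for large $M$.

\textbf{Step 3: consistency.} By Lemma~\ref{lem:rigid}, the expected cost with true sizes $y$ and prediction $y$ is at least $M(J_0+s^3\eta/12)$. Letting $M\to\infty$ gives $\eps J_0\ge s^3\eta/12$, that is,
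\[
\eps\,R\ln(2R)=\Omega(1).
\]
If $R\le1/\eps$, then $\ln(2R)\le\ln(2/\eps)$, so $R=\Omega(\Lambda(\eps))$. If $R>1/\eps$, the same conclusion is immediate. \qed

\section{One machine, and the square-root lower bounds}\label{app:small}

\begin{lemma}\label{lem:one}
On one machine with precedence constraints, all size vectors $q,q'\ge0$ satisfy
\[
\Phi(q)+\Phi(q')\ \le\ \Phi(q+q')\ \le\ \Big(\sqrt{\Phi(q)}+\sqrt{\Phi(q')}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Take the speed to be $1$. Running the jobs one by one in their order of completion delays no job. So $\Phi$ is a minimum of linear functions, one for each linear extension of $\prec$. This gives the first inequality.

For the second, let $D_j$ and $D_j'$ be optimal completion times for $q$ and $q'$, and let $\lambda\in(0,1)$. The key $k_j=\max(D_j/\lambda,\,D_j'/(1-\lambda))$ is non-decreasing along $\prec$. Run the jobs by increasing key, breaking ties compatibly with $\prec$. The jobs with key at most $k$ have total size at most $\lambda k$ in $q$ and at most $(1-\lambda)k$ in $q'$. So job $j$ completes by time $k_j$, and $\Phi(q+q')\le\Phi(q)/\lambda+\Phi(q')/(1-\lambda)$. Take the infimum over $\lambda$.
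\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sqrt}(a)]
Let $V=\Phi(y)$ and $K=2+\eps^{-1/2}$. The plan first follows the run of (JW) on $y$, which is $2$-certified, until it has paid $2\eps V$. If the run ends earlier, its cost is at most $2\eps V\le(1+\eps)V$, and it is the whole plan.

Otherwise it reaches a state $h$ with $\Phi(h)\ge\eps V$, and the plan continues with an optimal schedule for $y-h$. By Lemma~\ref{lem:one}, this schedule has cost $V'\le(1-\eps)V$. So the plan costs at most $(1+\eps)V$.

Suppose that the second part has done work $q$ and paid $F'$. Then $\Phi(y-h-q)\le V'-F'$, and Lemma~\ref{lem:one} gives
\[
\sqrt{\Phi(q)}\ \ge\ \sqrt{V'}-\sqrt{V'-F'}\ \ge\ \frac{F'}{2\sqrt V}.
\]
The total cost paid is therefore at most
\[
2\eps V+2\sqrt{V\,\Phi(q)}\ \le\ 2\eps V+\frac{\eps V+\Phi(q)}{\sqrt\eps}\ \le\ K\big(\Phi(h)+\Phi(q)\big)\ \le\ K\,\Phi(h+q).
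\]
So the plan is $K$-certified. At the first mismatch, in a state $e\le p$, run (JW) on the remaining work. The total cost is at most $K\Phi(e)+2\Phi(p-e)\le K\Phi(p)$, again by Lemma~\ref{lem:one}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sqrt}]
Independent jobs of unit weight suffice. Consider a deterministic $(1+\eps)$-consistent and $R$-robust algorithm, where $R\ge1$. On one machine, (BP) gives $\eps\ge R^{-2}$ if $R>2$, and $\eps\ge1$ if $R\le2$. In both cases $R\ge\eps^{-1/2}$.

An algorithm for two machines of speeds $s_1\ge s_2$ is also an algorithm for one machine of speed $s_1+s_2$. The optimum on the two machines is at most twice the optimum on this single machine, since we may use machine $1$ alone. So the algorithm is $2R$-robust on the single machine. On $n$ equal jobs, the ratio of the two optima tends to $1$ as $n\to\infty$, since the jobs can be processed in pairs that share both machines. Applying (BP) with any robustness bound larger than $2R$ gives $\eps\ge(2R)^{-2}$.
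\end{proof}

\end{document}
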